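# Sharp Error Bounds for Optimal Exit Probabilities and Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with noise intensity $\varepsilon$ is controlled so as to minimize the probability $q^\varepsilon$ of leaving an open set $D\subset\mathbb R^n$ by time $T$. For a controlled drift, identity noise matrix and $C^3$ boundary, Fleming and Tsai proved that $-\varepsilon\log q^\varepsilon$ tends to the lower value $I$ of a differential game. We determine the order of the error. It is $O(\sqrt\varepsilon)$ for bounded, Lipschitz, autonomous coefficients with uniformly nondegenerate noise, even if the control acts on the noise and $D$ is only a bounded Hölder domain. With path-dependent coefficients the same bound holds for almost every $T$. In the setting of Fleming and Tsai, with $C^\infty$ data, the order $\sqrt\varepsilon$ is attained with either sign in every dimension $n\ge2$. Thus $q^\varepsilon e^{I/\varepsilon}$ need not be bounded above or below by a power of $\varepsilon$. In their setting with $n=1$ it lies between constant multiples of $\varepsilon^{1/2}$ and $\varepsilon^{-1}$, and both powers occur.

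## 1. Introduction

Let $\xi$ be a process in $\mathbb R^n$ which starts at a point $x$ of an open set $D$ and satisfies

$$d\xi=b(t,\xi,y(t))\,dt+\varepsilon^{1/2}\sigma(t,\xi,y(t))\,dw. \tag{1.1}$$

Here $w$ is a Brownian motion and the control $y(t)$ takes values in a compact set $Y$. The coefficients may depend on the past of $\xi$. With $\tau$ the first time that $\xi$ is outside $D$, put

$$q^\varepsilon=\inf_y P(\tau\le T),\qquad I^\varepsilon=-\varepsilon\log q^\varepsilon . \tag{1.2}$$

By the *classical case* we mean that $b=b(\xi(t),y)$ is of class $C^1$, $\sigma$ is the identity, and $D$ is bounded with $C^3$ boundary. In that case Fleming and Tsai [FT, Theorems 4.1 and 4.2] proved

$$\lim_{\varepsilon\to0}I^\varepsilon=I. \tag{1.3}$$

The number $I$ is the lower value of a game in which an opponent replaces the noise by a control $v$. The opponent must drive the state out of $D$ by time $T$, and pays $\frac12\int|v|^2dt$.

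Formula (1.3) determines $q^\varepsilon$ only up to a factor $e^{o(1/\varepsilon)}$. Our purpose is to find how large this factor can be. The main estimate (Theorem 4.2) is

$$|I^\varepsilon-I|\le C\sqrt\varepsilon . \tag{1.4}$$

It holds for bounded Lipschitz coefficients $b(\xi(t),y)$ and $\sigma(\xi(t),y)$ with $\sigma\sigma^{\mathsf T}$ uniformly positive. The boundary need only satisfy a weak exterior condition, which allows even exponentially thin cusps. With path-dependent coefficients, (1.4) holds for almost every $T$ (Theorem 4.1). If the noise is also allowed to degenerate, (1.3) still holds for all but countably many sublevel sets $D$ of a Lipschitz function (Theorem 4.3).

The estimate (1.4) cannot be improved, even in the classical case. For every $n\ge2$ and either sign, Theorem 5.1 gives $C^\infty$ data for which

$$c\sqrt\varepsilon\le\pm(I^\varepsilon-I)\le C\sqrt\varepsilon \tag{1.5}$$

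for small $\varepsilon$. In the classical case with $n=1$, on the other hand, Theorem 5.2 gives a formula for $I$ and the bounds

$$c\,\varepsilon^{1/2}e^{-I/\varepsilon}\le q^\varepsilon\le C\varepsilon^{-1}e^{-I/\varepsilon}. \tag{1.6}$$

Both powers are attained. The worst error in the classical case is therefore of order $\varepsilon\log(1/\varepsilon)$ for $n=1$, and of order $\sqrt\varepsilon$ for every $n\ge2$.

A heuristic argument explains the role of the dimension. In the classical case $I^\varepsilon$ solves $\partial_TI^\varepsilon+H(x,\nabla I^\varepsilon)=\frac\varepsilon2\Delta I^\varepsilon$, where

$$H(x,p)=\tfrac12|p|^2-\max_{y\in Y}p\cdot b(x,y). \tag{1.7}$$

For $n=1$, $H$ is a parabola on each half line. For $n=2$ the control can cancel the curvature of $|p|^2$. If $b=(y,\frac12(1-y^2))$ with $|y|\le2$, then $H$ vanishes on the segment $p_2=1$, $|p_1|\le1$. Suppose that $I$ has a corner whose two gradients are the ends of this segment. The limit equation transports this corner without sharpening it, and the noise rounds it off at the scale $\sqrt\varepsilon$. In §5 we produce such a corner from smooth data.

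After [FT], formula (1.3) was proved with viscosity solutions by Fleming and Souganidis [FS]; see also [EI]. Dupuis and Kushner [DK] treated possibly degenerate noise with control in the drift, and constructed nearly optimal controls from strategies of the game. A related escape criterion is studied in [BD]. Two recent papers allow path dependence. Criens and Fuchs [CF] allow controlled $\sigma$, but maximize $E\exp(g(\tau)/\varepsilon)$, so that their limit is a one-player problem. Criens and Nendel [CN] obtain a game as the limit of risk-sensitive problems with additive Gaussian noise. These are convergence theorems, and we know of no earlier error bound for (1.3).

The order $\sqrt\varepsilon$ is classical for Cauchy problems with Lipschitz data [CL]; see [Ko] for rates in stationary problems. It also appears in [FT, Lemma 3.2] for penalized games, with a constant that depends on the penalty. For Cauchy problems it is known to be optimal for certain Hamiltonians that are not strictly convex [QSTY], and to improve to $\varepsilon\log(1/\varepsilon)$ for uniformly convex ones [CD]. For uncontrolled exit probabilities, Fleming and James [FJ] obtained asymptotic series in regions where $I$ is smooth.

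The paper is arranged as follows. In §2 we state the assumptions and define the game. In §3 we replace the requirement to exit by a penalty of size $M$, as in [FT], but we use a quadratic penalty. The noise then causes an error $O(M\varepsilon)$. Removing the penalty costs $O(1/M)$, both in payoff and in time. In §4 we take $M$ of order $\varepsilon^{-1/2}$ and obtain (1.4). Section 5 proves (1.5) and (1.6).

## 2. Preliminary Results

Write $\|\phi\|_t=\max_{s\le t}|\phi(s)|$ for a continuous path $\phi$, and use the Euclidean norm for vectors and matrices. The set $Y$ is a compact metric space, and $D\ne\mathbb R^n$ is open. The functions $b$ and $\sigma$ are Borel, and continuous in $y$. Let $K\ge1$. We always assume (A1), and assume (A2) or (A3) only where stated.

**(A1)** $|b|\le K$, $|\sigma|\le K$, and $|b(t,\phi,y)-b(t,\psi,y)|\le K\|\phi-\psi\|_t$, and likewise for $\sigma$.

**(A2)** $|\sigma^{\mathsf T}p|\ge|p|/K$ for all $p\in\mathbb R^n$.

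**(A3)** $b$ and $\sigma$ depend only on $(\phi(t),y)$.

Under (A2) the matrix $\sigma^+=\sigma^{\mathsf T}(\sigma\sigma^{\mathsf T})^{-1}$ is a right inverse of $\sigma$, and $|\sigma^+p|\le K|p|$.

A control is a progressively measurable $Y$-valued process on any filtered probability space that carries $w$. In the classical case the infimum (1.2) equals the one over Borel feedback laws used in [FT]. Indeed, by [FT, §2] the two classes give the same value for the penalized problems considered there, and those values decrease to the minimum exit probability.

We measure the regularity of the boundary by

$$\omega(\varepsilon)=\sup_{z\in\partial D}\ \inf\Big\{|z-c|+\varepsilon\log\frac1a:\ 0<a\le1,\ \overline B(c,a)\cap D=\emptyset\Big\}.$$

If $D$ is bounded and $\partial D=\partial\overline D$, compactness gives $\omega(\varepsilon)\to0$. We have $\omega(\varepsilon)=O(\sqrt\varepsilon)$ under the following condition.

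**(B)** There is $C_0$ such that, for all small $s>0$, every point of $\partial D$ is within distance $s$ of the center of a closed ball of radius $e^{-C_0/s}$ disjoint from $D$.

A bounded domain which is locally the region above the graph of a Hölder function satisfies (B), since the radius can be taken to be a power of $s$.

We define the lower value through discrete-time games, in the manner of [FT] and [Fr]. A *grid* $\pi$ consists of a partition $0=t_0<\dots<t_N=T$ and a finite set $Y_\pi\subset Y$. At time $t_k$ the controller selects $y_k\in Y_\pi$, to be used on $[t_k,t_{k+1})$. The opponent then selects the restriction $v_k\in L^2(t_k,t_{k+1})$ of a function $v$. The state obeys

$$\dot\phi=b(t,\phi,y(t))+\sigma(t,\phi,y(t))v(t),\qquad\phi(0)=x. \tag{2.1}$$

For a functional $F$ of the path, with values in $[0,\infty]$, let

$$V_\pi(F)=\max_{y_0}\inf_{v_0}\cdots\max_{y_{N-1}}\inf_{v_{N-1}}\Big\{\frac12\int_0^T|v|^2dt+F(\phi)\Big\},\qquad V(F)=\sup_\pi V_\pi(F).$$

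Refining a grid does not decrease $V_\pi$, because the controller may ignore the new options. If $V_\pi(F)$ is finite, backward induction gives the opponent strategies which hold the payoff arbitrarily close to it or below it.

Let $d(z)$ be the distance from $z$ to $\mathbb R^n\setminus D$, and put

$$\rho(\phi)=\min_{0\le t\le T}d(\phi(t)).$$

Then $\rho$ is 1-Lipschitz for $\|\cdot\|_T$, and vanishes exactly on the paths that exit by time $T$. We define $I=V(F)$, where $F=0$ if $\rho=0$ and $F=\infty$ otherwise. We write $I(T)$ and $I^\varepsilon(T)$ when the horizon varies. The function $I(T)$ is nonincreasing, since the opponent may take $v=0$ after exit. In the classical case our $I$ equals the lower value of [FT], because by Theorem 4.2 both are the limit of $I^\varepsilon$.

**Lemma 2.1.** *Let $\frac12\int_0^T|v|^2dt\le A+1$, let $\phi$ solve (2.1), and let $m$ be a continuous path. Suppose that*

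$$\xi(t)=x+\int_0^t\big[b(s,\xi,y(s))+\sigma(s,\xi,y(s))v(s)\big]ds+m(t). \tag{2.2}$$

*Then $\|\xi-\phi\|_T\le\Lambda\|m\|_T$, where $\Lambda=\exp\big(KT+K\sqrt{2T(A+1)}\big)$.*

*Proof.* By (A1), $\|\xi-\phi\|_t\le\|m\|_T+K\int_0^t(1+|v|)\|\xi-\phi\|_s\,ds$. Apply the inequalities of Gronwall and Cauchy. ∎

**Lemma 2.2.** *Under (A2),*

$$I(T)\le K^2d(x)^2/T+K^4T. \tag{2.3}$$

*If (A3) also holds, then for $\gamma\ge1$*

$$I(\gamma T)\le I(T)\le\gamma^2I(\gamma T)+\tfrac12\gamma(\gamma-1)K^4T. \tag{2.4}$$

*Proof.* The opponent can make the state move at any constant velocity $e$ by using $v=\sigma^+(e-b)$. Moving a distance $r$ in time $\delta$ in this way costs at most

$$\tfrac12\delta K^2(r/\delta+K)^2\le K^2r^2/\delta+K^4\delta. \tag{2.5}$$

This gives (2.3).

For (2.4), dilate a given grid on $[0,T]$ by the factor $\gamma$. If $(y',v',\phi')$ is a play on the dilated grid, put

$$y(t)=y'(\gamma t),\qquad\phi(t)=\phi'(\gamma t),\qquad v(t)=\gamma v'(\gamma t)+(\gamma-1)(\sigma^+b)(\phi(t),y(t)).$$

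This is a play on the original grid with the same trajectory, and the rule converts strategies of the opponent into strategies. In the $L^2$ norms,

$$\|v\|^2\le\big(\sqrt\gamma\,\|v'\|+(\gamma-1)K^2\sqrt T\big)^2\le\gamma^2\|v'\|^2+\gamma(\gamma-1)K^4T.$$

This proves (2.4). ∎

## 3. Penalized Exit Problems

For $M>0$ let

$$I_M=V(M\rho^2),\qquad I_M^\varepsilon=-\varepsilon\log\inf_yE\exp\big(-M\rho(\xi)^2/\varepsilon\big).$$

Clearly $I_M\le I$. The first two lemmas compare each penalized problem with the unpenalized problem of the other kind. They use only (A1). In both, $A>0$ and $\Lambda$ is as in Lemma 2.1.

**Lemma 3.1.** *If $I\le A$, then $I_M^\varepsilon\le I+4K^2T\Lambda^2M\varepsilon$.*

*Proof.* Every control is a limit, in $dt\times dP$ measure, of adapted step controls with finitely many values [Kr, Lemma 3.2.6]. By (A1) and Gronwall's inequality, the corresponding solutions converge uniformly in mean square. Since $\exp(-M\rho^2/\varepsilon)$ is bounded and continuous, it suffices to consider a control $y$ which is a step control for some grid $\pi$.

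Let $0<\eta\le1$. Choose a strategy of the opponent on $\pi$ whose payoff in the exit game never exceeds $I+\eta$, and play it against each sample path of $y$. On $[t_k,t_{k+1})$ the resulting $v$ is one of finitely many functions, selected by $y_0,\dots,y_k$. Hence $v$ is progressively measurable. Moreover $\frac12\int_0^T|v|^2\le I+\eta$, and the solution of (2.1) has $\rho(\phi)=0$.

By Girsanov's theorem there is a measure $Q$ under which $\tilde w=w-\varepsilon^{-1/2}\int v\,dt$ is a Brownian motion, and

$$\varepsilon E_Q\log\frac{dQ}{dP}=\frac12E_Q\int_0^T|v|^2dt.$$

Equation (2.2) holds with $m=\sqrt\varepsilon\int\sigma\,d\tilde w$, so $\rho(\xi)\le\Lambda\|m\|_T$. The inequalities of Jensen and Doob give

$$-\varepsilon\log Ee^{-M\rho(\xi)^2/\varepsilon}\le E_Q\Big[M\rho(\xi)^2+\frac12\int_0^T|v|^2dt\Big]\le4K^2T\Lambda^2M\varepsilon+I+\eta .$$

Let $\eta\to0$. ∎

For the other direction the controller must respond to white noise with a strategy designed for square integrable disturbances. We split the noise into such a disturbance $v$ and a small remainder $m$. The solution of (2.1) then serves as a guide, in the sense of Krasovskii and Subbotin [KSu]. The function $\Psi$ below is a version of the smooth substitute for the squared supremum norm used by Zhou [Z].

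**Lemma 3.2.** *$\min(A,I_M)\le I^\varepsilon+7K^2T\Lambda^2M\varepsilon$.*

*Proof.* Fix a grid $\pi$. For given $y_0,\dots,y_{N-1}$, the payoff of the penalized game is continuous in $v\in L^2$. The value after any initial sequence of moves is obtained from it by infima and finite maxima. It is therefore upper semicontinuous in the opponent's earlier moves. Order $Y_\pi$, and let the controller always choose the first maximizing element. This defines Borel maps $y_k=\Gamma_k(v_0,\dots,v_{k-1})$ such that, for every $v$,

$$\frac12\int_0^T|v|^2dt+M\rho(\phi)^2\ge V_\pi(M\rho^2). \tag{3.1}$$

Put $\mu=M\Lambda^2$. Together with (1.1), consider the system

$$dm=\sigma(t,\xi,y)\,(\sqrt\varepsilon\,dw-v\,dt),\qquad m(0)=0,$$

$$r(t)=\max\big(\sqrt{\varepsilon T},\|m\|_t\big),\qquad v=4\mu\,\frac{|m|^2}{r^2}\,\sigma(t,\xi,y)^{\mathsf T}m,$$

where $y=\Gamma_k(v_0,\dots,v_{k-1})$ on $[t_k,t_{k+1})$. On each interval the value of $y$ is already determined. The coefficients for $(\xi,m)$ are locally Lipschitz functionals of linear growth. Hence there is a unique strong solution, $y$ is a control, and (2.2) holds.

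Let $\Psi=\mu(r^2+|m|^4/r^2)$. Its derivative in $r$ vanishes when $|m|=r$, and $r$ increases only at such times. Also $\sigma^{\mathsf T}\nabla_m\Psi=v$, and the Hessian of $\Psi$ in $m$ is at most $12\mu$ times the identity. Itô's formula gives

$$d\Psi\le\sqrt\varepsilon\,v\cdot dw-|v|^2dt+6\mu K^2\varepsilon\,dt .$$

Since $\Psi(0)=\mu\varepsilon T$ and $\Psi(T)\ge\mu\|m\|_T^2$,

$$Z:=\mu\|m\|_T^2+\frac12\int_0^T|v|^2dt\le7\mu K^2T\varepsilon+\sqrt\varepsilon\int_0^Tv\cdot dw-\frac12\int_0^T|v|^2dt.$$

A positive local martingale is a supermartingale, so $Ee^{Z/\varepsilon}\le e^{7\mu K^2T}$.

Suppose that $\tau\le T$. If $\frac12\int|v|^2\ge A$, then $Z\ge A$. Otherwise Lemma 2.1 gives $\rho(\phi)\le\Lambda\|m\|_T$, and (3.1) gives $Z\ge V_\pi(M\rho^2)$. By Chebyshev's inequality,

$$P(\tau\le T)\le\exp\Big(7\mu K^2T-\frac{\min(A,V_\pi(M\rho^2))}{\varepsilon}\Big).$$

Take the supremum of $V_\pi$ over $\pi$. ∎

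The next two lemmas remove the penalty, at the price of a slightly longer horizon.

**Lemma 3.3.** *Assume (A2). If $M=K^2/\delta$, then $I(T+\delta)\le I_M(T)+K^4\delta$.*

*Proof.* Take a grid on $[0,T+\delta]$, refined so as to contain $T$, and let $J>I_M(T)$. On $[0,T]$ the opponent has a strategy whose penalized payoff never exceeds $J$. The opponent follows it up to the first time $t^*$ at which

$$\frac12\int_0^{t^*}|v|^2dt+Md(\phi(t^*))^2\le J.$$

Such a time $t^*\le T$ exists, because the inequality holds at a time when $d(\phi(t))$ attains its minimum $\rho(\phi)$. During $[t^*,t^*+\delta]$ the opponent moves the state at constant velocity to a nearest point outside $D$, and afterwards uses $v=0$. On each interval of the grid these choices depend only on moves already made. By (2.5), the total cost is at most $J+K^4\delta$. ∎

**Lemma 3.4.** *Assume (A2). Let $0<\varepsilon\le1$, $\delta\ge\max(\varepsilon,\omega(\varepsilon))$ and $M=144K^4/\delta$. Then*

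$$I^\varepsilon(T+\delta)\le I_M^\varepsilon(T)+289K^4\delta.$$

*Proof.* Fix a control and $r>0$, and let $t^*$ be the first time that $d(\xi(t))\le r$. We claim that on $\{t^*\le T\}$

$$P(\tau\le t^*+\delta\mid\mathcal F_{t^*})\ge\exp\Big(-\frac{Mr^2/2+288K^4\delta}{\varepsilon}\Big). \tag{3.2}$$

We may suppose that $\xi(t^*)\in D$. Put $L=r+2\delta$. By the definition of $\omega$, there is a closed ball $\overline B(c,a)$ outside $D$ with

$$s_0:=|\xi(t^*)-c|\le L,\qquad\varepsilon\log(1/a)\le2\delta.$$

It can be taken with rational center and radius, and so chosen measurably. Let

$$k=K^4,\qquad\nu=12K^4L/\delta,\qquad g(s)=s^{-k}e^{-\nu s/\varepsilon},\qquad\beta=k/s+\nu/\varepsilon.$$

Then $g'=-\beta g$ and $g''\ge\beta^2g$. With $s=|\xi-c|$, the drift of $g(s)$ is at least

$$g\beta\Big(\frac{\varepsilon\beta}{2K^2}-\frac{\varepsilon K^2}{2s}-K\Big)=g\beta\Big(\frac{\nu}{2K^2}-K\Big)\ge\gamma g,\qquad\gamma=\frac{\nu^2}{4K^2\varepsilon}.$$

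Thus $e^{-\gamma(t-t^*)}g(s)$ is a bounded submartingale until the ball is hit. The conditional probability of hitting the ball within time $\delta$ is therefore at least $g(s_0)/g(a)-e^{-\gamma\delta}$.

Put $X=\nu L/\varepsilon\ge1$. Since $\varepsilon\log(s_0/a)\le2L$ and $2k\le\nu$, we have $g(s_0)/g(a)\ge e^{-2X}$. Also $\gamma\delta\ge3X$. The probability is thus at least $e^{-2X}-e^{-3X}\ge e^{-3X}$. Finally,

$$3\varepsilon X=36K^4L^2/\delta\le Mr^2/2+288K^4\delta,$$

which proves (3.2).

Now $\{t^*\le T\}=\{\rho(\xi)\le r\}$. Using (3.2) with $r^2=\varepsilon u/M$,

$$Ee^{-M\rho^2/\varepsilon}=\int_0^\infty P(\rho^2\le\varepsilon u/M)\,e^{-u}du\le2e^{288K^4\delta/\varepsilon}\,P(\tau\le T+\delta).$$

Take the infimum over controls, and use $\varepsilon\log2\le\delta$. ∎

## 4. Main Results

Let $\delta(\varepsilon)=\max(\sqrt\varepsilon,\omega(\varepsilon))$. In Theorems 4.1 and 4.2, $C$ depends only on $K$, $T$ and an upper bound for $d(x)$. For bounded $D$ it is thus uniform in $x$.

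**Theorem 4.1.** *Assume (A1) and (A2). If $0<\varepsilon\le1$ and $\delta=\delta(\varepsilon)\le T/2$, then*

$$I(T+\sqrt\varepsilon)-C\sqrt\varepsilon\le I^\varepsilon(T)\le I(T-\delta)+C\delta. \tag{4.1}$$

*Consequently, for each $x\in D$:*

*(a) if $\omega(\varepsilon)\to0$, then $I^\varepsilon(T)\to I(T)$ for all but countably many $T$;*

*(b) if (B) holds, then $I^\varepsilon(T)-I(T)=O(\sqrt\varepsilon)$ for almost every $T$.*

*Proof.* Let $A=2K^2d(x)^2/T+K^4T$. By (2.3), $I_M\le I\le A$ for all horizons in $[T/2,T]$.

With $M=K^2/\sqrt\varepsilon$, Lemmas 3.3 and 3.2 give

$$I(T+\sqrt\varepsilon)\le I_M(T)+K^4\sqrt\varepsilon\le I^\varepsilon(T)+C\sqrt\varepsilon.$$

With $M=144K^4/\delta$, Lemmas 3.4 and 3.1 give

$$I^\varepsilon(T)\le I_M^\varepsilon(T-\delta)+C\delta\le I(T-\delta)+C(\delta+\varepsilon/\delta).$$

Since $\varepsilon/\delta\le\delta$, this proves (4.1). The monotone function $I(\cdot)$ is continuous outside a countable set and differentiable almost everywhere, which gives (a) and (b). ∎

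**Theorem 4.2.** *Assume (A1)–(A3). For every $T>0$, if $0<\varepsilon\le1$ and $\delta(\varepsilon)\le T/2$, then*

$$-C\sqrt\varepsilon\le I^\varepsilon-I\le C\,\delta(\varepsilon).$$

*In particular, $I^\varepsilon\to I$ uniformly in $x$ for every bounded $D$ with $\partial D=\partial\overline D$. If (B) holds, then $|I^\varepsilon-I|=O(\sqrt\varepsilon)$.*

*Proof.* By (2.3) and (2.4), $I(\cdot)$ is Lipschitz on $[T/2,3T/2]$, with a constant of the stated kind. Insert this in (4.1). ∎

Some condition on $\partial D$ is needed. For Brownian motion in a punctured disc, the puncture has no effect on $q^\varepsilon$, but it lowers $I$ at nearby points.

For degenerate noise the first two lemmas of §3 still give convergence.

**Theorem 4.3.** *Assume only (A1). Let $\Phi$ be Lipschitz on $\mathbb R^n$. For $\Phi(x)<r<\sup\Phi$, let $I^\varepsilon[r]$ and $I[r]$ be the values in $[0,\infty]$ for the set $D=\{\Phi<r\}$. Then*

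$$I[r-]\le\liminf_{\varepsilon\to0}I^\varepsilon[r]\le\limsup_{\varepsilon\to0}I^\varepsilon[r]\le I[r+].$$

*Hence (1.3) holds for all but countably many $r$.*

*Proof.* The function $I[r]$ is nondecreasing. Let $r'<r$. There is $h>0$ such that every path which stays in $\{\Phi<r'\}$ has $\rho\ge h$ relative to $\{\Phi<r\}$. Therefore

$$I_M[r]\ge\min(I[r'],Mh^2),\qquad I_M^\varepsilon[r]\ge\min(I^\varepsilon[r'],Mh^2)-\varepsilon\log2.$$

Apply Lemma 3.2, and let $\varepsilon\to0$ and then $A,M\to\infty$. This gives $\liminf I^\varepsilon[r]\ge I[r']$. In the same way Lemma 3.1 gives $\limsup I^\varepsilon[r']\le I[r]$ when $I[r]$ is finite, and otherwise this inequality is trivial. ∎

## 5. Exact Order of the Error

In this section $\sigma$ is the identity, $b=b(\xi(t),y)$, and $H$ is given by (1.7).

We first construct the example for $n\ge2$. Fix a sign $\theta\in\{1,-1\}$. For $|s|\le2$ and small $|\alpha|$ put

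$$\kappa(\alpha,s)=\frac{2}{1+\sqrt{1-2\alpha s^2}},\qquad\ell(\alpha,s)=\tfrac12(1+s^2)\,\kappa(\alpha,s).$$

Then $\kappa=1+\frac12\alpha s^2\kappa^2$, and $\kappa=1$ at $\alpha=0$. Choose $\alpha_0\in(0,\frac18)$ so small that, for $|\alpha|\le\alpha_0$, the function $\ell$ is convex in $s$ and $|\alpha|s^2(\frac32+\kappa)\le\frac34$.

Let $a$ be a smooth function with $0\le a\le\alpha_0$, support in an interval $[3,L]$, and integral $2$. Write $\bar a(x_2)=\int_{-\infty}^{x_2}a$. Take $Y=[-2,2]$ and

$$b(x,y)=(\ell_s,\ \ell-y\ell_s,\ 0,\dots,0),\quad\text{evaluated at }\alpha=\theta a(x_2),\ s=y.$$

This drift is smooth, bounded and Lipschitz. For $x_2\ge L$ it is the drift mentioned in §1.

Let $p=(p_1,p_2,0,\dots,0)$ with $|p_1|\le1$ and $|p_2-1|\le\frac12$, and put $s=p_1/p_2$. By convexity of $\ell$, the maximum of $p\cdot b$ is $p_2\ell(\alpha,s)$, attained at $y=s$. Hence $H=\frac12p_2(1+s^2)(p_2-\kappa)$. The equation for $\kappa$ gives

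$$p_2-1-\tfrac12\alpha p_1^2=(p_2-\kappa)\big(1-\tfrac12\alpha s^2(p_2+\kappa)\big).$$

Since $p_2(1+s^2)\le\frac52$, it follows that

$$H(x,p)=g(x,p)\,\big(p_2-1-\tfrac12\theta a(x_2)p_1^2\big),\qquad0<g\le2. \tag{5.1}$$

Next let $f$ be smooth, even and convex, with $f(z)=|z|$ for $|z|\ge1$. Define, following Hopf's formula,

$$\Theta(z,x)=f(z)+f'(z)(x_1-z)+\tfrac12\bar a(x_2)f'(z)^2,\qquad U(x)=\max_{|z|\le1}\Theta(z,x).$$

Then $U\le f(x_1)+\frac12\bar a(x_2)$, with equality outside the strip $\Sigma=\{|x_1|<1,\ x_2>3\}$. Also $U\ge f(x_1)\ge0$. We claim that

$$U(x)=|x_1|+1\quad\text{for }x_2\ge L. \tag{5.2}$$

Indeed, put $s=f'(z)$. Convexity and $f(\pm1)=1$ give $f(z)-zs\le1-|s|$. For $x_2\ge L$ we get $\Theta\le1-|s|+s^2+|s||x_1|\le1+|x_1|$, and this bound is attained at $z=1$ or $z=-1$.

Let

$$u=x_2+\theta U,\qquad D_0=\big\{x_2+\theta\big(f(x_1)+\tfrac12\bar a(x_2)\big)>0\big\}.$$

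The function defining $D_0$ is smooth and has positive $x_2$-derivative, so $\partial D_0$ is smooth. This function equals $u$ outside $\Sigma$, and both exceed $1$ on $\Sigma$. Hence $u>0$ in $D_0$ and $u=0$ on $\partial D_0$.

The initial point is $x^0=(0,L+1,0,\dots,0)$, where $u(x^0)=L+1+\theta$. Put $T_0=8(L+3)$. Since $b$ is bounded, there is a ball $B$ about $x^0$ whose exit time $\zeta$ satisfies

$$P(\zeta\le2T_0)\le e^{-(L+3)/\varepsilon} \tag{5.3}$$

for all controls and all $\varepsilon\le1$. Let $D$ be any bounded open set with $C^\infty$ boundary which coincides with $D_0$ in a neighborhood of $\overline B$.

**Lemma 5.1.** *There are constants $c_0,C>0$ and, for small $\nu>0$, smooth functions $W^\nu$ of $(x_1,x_2)$ with the following properties. Here $\eta_\nu=C\nu\log(1/\nu)$.*

*(i) $|W^\nu|\le\eta_\nu$ on $\partial D\cap\overline B$, and $W^\nu\ge-\eta_\nu$ on $D\cap B$.*

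*(ii) $|W^\nu(x^0)-u(x^0)-\theta c_0\sqrt\nu|\le\eta_\nu$.*

*(iii) $|\partial_1W^\nu|\le1$, $|\partial_2W^\nu-1|\le\frac12$, and*

$$0\le\theta H(x,\nabla W^\nu)\le\tfrac12\nu\,\theta\Delta W^\nu+C\nu.$$

*Proof.* Subscripts $1,2$ on functions denote partial derivatives. Let

$$F(x)=\nu\log\Big(\frac12\int_{-1}^1e^{\Theta(z,x)/\nu}dz\Big).$$

The function $\Theta$ is Lipschitz in $z$, with constant $C(1+|x_1|)$. Therefore

$$0\le U-F\le\nu\log\big(C(1+|x_1|)/\nu\big). \tag{5.4}$$

Write $s=f'(z)$, and let $\langle\cdot\rangle$ denote the mean for the density proportional to $e^{\Theta/\nu}$. Then

$$F_1=\langle s\rangle,\qquad\nu F_{11}=\langle s^2\rangle-\langle s\rangle^2,\qquad F_2=\tfrac12a\langle s^2\rangle,\qquad F_{22}\ge\tfrac12a'\langle s^2\rangle. \tag{5.5}$$

Choose a smooth nondecreasing function $\chi$, bounded together with its first two derivatives, such that $\chi=0$ on $(-\infty,L]$, $\chi(L+1)>0$ and $\chi\chi'\le\frac18$. With $Z$ a standard normal variable, set

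$$G(x)=E\,F\big(x_1+\sqrt\nu\,\chi(x_2)Z,\ x_2\big),\qquad W^\nu=x_2+\theta G.$$

For $x_2\le L$ we have $G=F$. For $x_2\ge L$, (5.2) and (5.4) show that, on $\overline B$,

$$G=1+E\,|x_1+\sqrt\nu\chi Z|+O(\nu\log(1/\nu)).$$

This gives (ii), with $c_0=\chi(L+1)\sqrt{2/\pi}$. The expectation is $|x_1|+O(\sqrt\nu)$ everywhere, and $|x_1|+O(\nu)$ for $|x_1|\ge1$. Thus $W^\nu=u+O(\nu\log(1/\nu))$ on $\overline B\setminus\Sigma$, while $W^\nu>0$ on $\overline B\cap\Sigma$. This proves (i).

By (5.5), $|G_1|\le1$ and $G_{11}\ge0$. For $x_2\ge L$ the function $F$ does not depend on $x_2$, and Gaussian integration by parts gives

$$G_2=\sqrt\nu\,\chi'E[F_1Z]=\nu\chi\chi'G_{11}.$$

In the same region,

$$G_{22}=\sqrt\nu\,\chi''E[F_1Z]+\nu(\chi')^2E[F_{11}Z^2]\ge-C.$$

Combining these with (5.5), we have everywhere $|G_2|\le\frac12$, $G_{22}\ge-C$, and

$$G_2-\tfrac12aG_1^2=\nu\big(\tfrac12a+\chi\chi'\big)G_{11}.$$

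By (5.1), $0\le\theta H(x,\nabla W^\nu)\le\frac12\nu G_{11}$. Since $\theta\Delta W^\nu=G_{11}+G_{22}$, this proves (iii). ∎

**Theorem 5.1.** *Let $n\ge2$ and $\theta=\pm1$. For the $C^\infty$ data constructed above, the initial point $x^0$ and every $T\in[T_0,2T_0]$,*

$$0<c_0\le\liminf_{\varepsilon\to0}\frac{\theta(I^\varepsilon-I)}{\sqrt\varepsilon}\le\limsup_{\varepsilon\to0}\frac{\theta(I^\varepsilon-I)}{\sqrt\varepsilon}<\infty.$$

*Proof.* The last inequality is Theorem 4.2. Write $W=W^\nu$ and $\eta=\eta_\nu$. Take $\nu$ so small that $(T+1)\eta\le\frac14$ and $|W(x^0)-u(x^0)|\le\frac14$. Put

$$N=H(x,\nabla W)-\tfrac\varepsilon2\Delta W.$$

We show that, for $\varepsilon\le\frac14$,

$$N\le\eta\text{ on }\overline B\quad\Longrightarrow\quad I^\varepsilon\ge W(x^0)-(T+1)\eta-\varepsilon\log2, \tag{5.6}$$

$$N\ge-\eta\text{ on }\overline B\quad\Longrightarrow\quad I^\varepsilon\le W(x^0)+(T+1)\eta+\varepsilon\log4. \tag{5.7}$$

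For (5.6), use the feedback $y=\partial_1W/\partial_2W$, which maximizes $b\cdot\nabla W$. By Itô's formula, $\exp(-(W(\xi(t))+\eta t)/\varepsilon)$ is a supermartingale up to time $\tau\wedge\zeta$. By (i),

$$P(\tau\le T\wedge\zeta)\le\exp\big(-(W(x^0)-(T+1)\eta)/\varepsilon\big).$$

Adding (5.3) gives (5.6).

For (5.7), take any control. Up to time $\tau\wedge\zeta$,

$$dW(\xi)\le\big(\tfrac12|\nabla W|^2+\eta\big)dt+\sqrt\varepsilon\,\nabla W\cdot dw.$$

Write $\int_0^t\nabla W\cdot dw=\beta(S(t))$, where $\beta$ is a Brownian motion and $S(t)=\int_0^t|\nabla W|^2\ge t/4$. Put $z=W(x^0)+(T+1)\eta$, so that $0<z\le L+\frac52\le T/8$. If $\tau\wedge\zeta>T$, then (i) gives

$$z+s/2+\sqrt\varepsilon\,\beta(s)\ge0\quad\text{for all }s\le T/4.$$

By the first passage law for Brownian motion with drift [KSh, §3.5.C], the probability that this fails is at least

$$e^{-z/\varepsilon}\,P\big(\sqrt\varepsilon\,\beta(T/4)\ge z-T/8\big)\ge\tfrac12e^{-z/\varepsilon}.$$

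Subtracting (5.3) gives $P(\tau\le T)\ge\frac14e^{-z/\varepsilon}$, which proves (5.7).

First keep $\nu$ fixed. By (iii), $\theta N\ge-\eta$ on $\overline B$ for small $\varepsilon$. Apply (5.7) if $\theta=1$, and (5.6) if $\theta=-1$. Letting $\varepsilon\to0$ and then $\nu\to0$, we obtain

$$\theta\big(I-u(x^0)\big)\le0.$$

Now take $\nu=\varepsilon$. By (iii), $\theta N\le C\varepsilon\le\eta$. Apply (5.6) if $\theta=1$, and (5.7) if $\theta=-1$. With (ii) this gives

$$\theta\big(I^\varepsilon-u(x^0)\big)\ge c_0\sqrt\varepsilon-O(\varepsilon\log(1/\varepsilon)).$$

The last two displays prove the theorem. ∎

We turn to $n=1$, where we may suppose that $D=(e_1,e_2)$. Put

$$\beta_1(z)=\max_yb(z,y),\qquad\beta_2(z)=-\min_yb(z,y),\qquad D_1=(e_1,x),\qquad D_2=(x,e_2),$$

$$J_i=\max_{\lambda\ge0}\Big\{\int_{D_i}\Big(\beta_i+\sqrt{\beta_i^2+2\lambda}\Big)dz-\lambda T\Big\},\qquad i=1,2.$$

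**Theorem 5.2.** *Let $n=1$ and $\sigma=1$, let $D$ be a bounded interval, and assume (A1) and (A3). Then $I=\min(J_1,J_2)$, and*

$$c\,\varepsilon^{1/2}e^{-I/\varepsilon}\le q^\varepsilon\le C\varepsilon^{-1}e^{-I/\varepsilon},\qquad0<\varepsilon\le1.$$

*The positive constants $c,C$ depend only on $K$, $T$ and the length of $D$. Each of the two powers of $\varepsilon$ is attained in an example with smooth data.*

*Proof.* We prove the bounds with $J=\min(J_1,J_2)$ in place of $I$. Theorem 4.2 then gives $I=J$.

Let $\lambda_i$ be a maximizer in the definition of $J_i$, and put

$$c_i=\sqrt{\beta_i^2+2\lambda_i},\qquad p_i=\beta_i+c_i,\qquad t_i=\int_{D_i}\frac{dz}{c_i}.$$

The condition for a maximum gives $t_i\le T$ and $\lambda_it_i=\lambda_iT$. In particular $2\lambda_i\le(e_2-e_1)^2/T^2$. The function $c_i$ is $K$-Lipschitz. The function $p_i$ is nonnegative, bounded and $2K$-Lipschitz, and satisfies $\frac12p_i^2-\beta_ip_i=\lambda_i$. Let

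$$S_1(z)=\int_{e_1}^zp_1,\qquad S_2(z)=\int_z^{e_2}p_2.$$

These functions have Lipschitz derivatives, so Itô's formula applies to them.

*Upper bound.* Use a Borel feedback with $b=\beta_1$ when $\xi<x$, and $b=-\beta_2$ when $\xi\ge x$. A weak solution exists by Girsanov's theorem. Put

$$R_i(t)=\exp\Big(-\frac{S_i(\xi(t))-\lambda_i(T-t)}{\varepsilon}\Big).$$

Then $R_i(0)=e^{-J_i/\varepsilon}$, and $R_1(\tau)+R_2(\tau)\ge1$ if $\tau\le T$. The drift of $R_1$ is

$$R_1\big[(\beta_1-b)p_1/\varepsilon-p_1'/2\big].$$

The first term vanishes when $\xi<x$. When $\xi\ge x$ we have $R_1\le e^{-J_1/\varepsilon}$, since $S_1$ is nondecreasing. So the drift is at most $KR_1+C\varepsilon^{-1}e^{-J/\varepsilon}$. By symmetry the corresponding bound holds for $R_2$. Stopping at $\tau\wedge T$ and using Gronwall's inequality gives $P(\tau\le T)\le C\varepsilon^{-1}e^{-J/\varepsilon}$.

*Lower bound.* By symmetry suppose that $J=J_1$. For any control, Gronwall's inequality gives $\xi\le X$, where

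$$dX=\beta_1(X)\,dt+\sqrt\varepsilon\,dw,\qquad X(0)=x.$$

Let $Q$ be the measure on $\mathcal F_{t_1}$ under which $dX=-c_1(X)\,dt+\sqrt\varepsilon\,d\tilde w$, with $\tilde w$ a Brownian motion. By the formulas of Girsanov and Itô,

$$\varepsilon\log\frac{dP}{dQ}=\int_0^{t_1}p_1(X)\,dX+\lambda_1t_1=-J+S_1(X(t_1))-\frac\varepsilon2\int_0^{t_1}p_1'(X)\,dt.$$

Put $h=(X(t_1)-e_1)/\sqrt{\varepsilon t_1}$. On the event $\{-\sqrt\varepsilon\le h\le0\}$ we have $\tau\le T$, and the right side above is at least $-J-C\varepsilon$. It remains to show that this event has $Q$-probability at least $c\sqrt\varepsilon$.

Write $\tilde w(t)=tZ/\sqrt{t_1}+w_0(t)$, with $Z$ standard normal and $w_0$ an independent Brownian bridge on $[0,t_1]$. For fixed $w_0$, the quantity $h$ is an increasing function of $Z$, with difference quotients in $[e^{-KT},e^{KT}]$. The solution of $\dot\phi=-c_1(\phi)$, $\phi(0)=x$, reaches $e_1$ at time $t_1$. Hence, at $Z=0$,

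$$|h|\le e^{KT}\|w_0\|_{t_1}/\sqrt{t_1}.$$

The event $\|w_0\|_{t_1}\le\sqrt{t_1}$ has a fixed positive probability. On it, the values of $Z$ with $-\sqrt\varepsilon\le h\le0$ form an interval of length at least $e^{-KT}\sqrt\varepsilon$, contained in $\{|Z|\le2e^{2KT}\}$. This proves the lower bound.

*The powers are attained.* For $b=0$, the reflection principle shows that $q^\varepsilon e^{I/\varepsilon}$ is of order $\varepsilon^{1/2}$.

For the other power take $b=y\in[-1,1]$, $D=(-1,1)$, $x=0$ and $T>1$. Then $I=2$. By Tanaka's formula, for any control there is a Brownian motion $w_1$ such that

$$|\xi(t)|\ge R(t):=\max_{s\le t}\big[\sqrt\varepsilon\,(w_1(t)-w_1(s))-(t-s)\big].$$

The process $R$ is a reflected Brownian motion with drift $-1$, and $P(R(T)>z)\le e^{-2z/\varepsilon}$. Let $\tau'$ be its hitting time of $1$, and put $q'=P(\tau'\le T)$, so that $q'\le q^\varepsilon$.

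The increasing function $\psi(z)=e^{2z/\varepsilon}-2z/\varepsilon$ satisfies $\psi'(0)=0$ and $\frac\varepsilon2\psi''-\psi'=2/\varepsilon$. Therefore

$$1+\frac{2T(1-q')}{\varepsilon}\le E\psi(R(\tau'\wedge T))\le q'e^{2/\varepsilon}+E\psi(R(T)\wedge1)\le q'e^{2/\varepsilon}+1+\frac2\varepsilon.$$

Since $q'\to0$, we obtain $q^\varepsilon\ge(T-1)\varepsilon^{-1}e^{-2/\varepsilon}$ for small $\varepsilon$. ∎

**Concluding remarks.** The proof of Lemma 3.2 converts a strategy of the game into a control. This control needs only observations of $\xi$, since $\sqrt\varepsilon\,\sigma\,dw=d\xi-b\,dt$. Under (A1)–(A3), with $M=K^2/\sqrt\varepsilon$ and a suitable grid, its exit probability is at most $\exp(-I/\varepsilon+C/\sqrt\varepsilon)$ for small $\varepsilon$. By Theorem 5.1 with $\theta=-1$, in general no control can achieve a correction of smaller order.

We have not decided whether exceptional horizons actually occur in Theorem 4.1. The example of Theorem 5.1 uses a continuum of controls to make $H$ flat. It would be interesting to know whether a finite control set forces a smaller error when $n\ge2$.
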